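\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
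\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ud}{\,\mathrm{d}}

\title{\huge A Short Proof of Variance-Dependent Regret Lower Bounds for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear contextual bandits with dimension $d$, horizon $K$ and total noise variance $\Lambda=\sum_{k=1}^K\sigma_k^2$, \citet{he2025} gave two regret lower bounds: $\Omega(d\sqrt\Lambda/\log K)$ in expectation for a prefixed variance sequence, and $\Omega(d\sqrt\Lambda/\log^6(dK))$ with probability $1-1/K$ for an adaptive one. Their argument combines many hard instances, indexed by variance level and horizon, and then amplifies an expected bound into a high-probability one. We give a self-contained proof, about a page long, that treats both settings with one instance. The decision set in round $k$ is the ball of radius $\sigma_k^2/4$ and the reward is $\pm\sigma_k$. Jensen's inequality and a ratio of two volumes show that the regret is at least $\delta^{2/(d-1)}\min\{\Lambda,d\sqrt\Lambda\}/288$ with probability $1-\delta$. This removes the logarithm from the prefixed bound for every $d\ge2$, and from the adaptive bound for $d\ge1+\log_2K$, which includes every dimension in which the original construction is defined. We also prove the adaptive statement in the remaining dimensions. The lowest of them require actions of large norm, and we show that this cannot be avoided.
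\end{abstract}

\section{Introduction}
In a linear contextual bandit, the learner repeatedly picks a vector from a decision set and observes a noisy value of an unknown linear function at that vector. When the noise in round $k$ has variance $\sigma_k^2$, the SAVE algorithm of \citet{zhao2023} has regret $\tilde O(d\sqrt\Lambda+d)$, where $\Lambda=\sum_{k=1}^K\sigma_k^2$. \citet{he2025} showed that the leading term is needed for every variance sequence. Their main result has two parts, one for each way of generating the sequence.

\begin{theorem}[Theorem 4.1, \citealt{he2025}]\label{thm:hg-fixed}
Let $d>1$, and fix an algorithm and a prefixed variance sequence with $\Lambda\ge1+384d^2$. Then some instance, whose rewards in round $k$ have variance at most $\sigma_k^2$, satisfies
\[
\EE[\Reg(K)]\ge\Omega\big(d\sqrt\Lambda/\log K\big).
\]
\end{theorem}

\begin{theorem}[Theorem 5.2, \citealt{he2025}]\label{thm:hg-adaptive}
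Let $d>1$, and fix an algorithm and a weak adversary that chooses the variances adaptively. Then some instance, whose rewards in round $k$ have variance at most $\sigma_k^2$, satisfies the following with probability at least $1-1/K$: if $\Lambda\ge\Omega(d^2)$, then
\[
\Reg(K)\ge\Omega\big(d\sqrt\Lambda/\log^6(dK)\big).
\]
\end{theorem}

Their proofs start from a lower bound of \citet{zhou2021} for the hypercube, which must be tuned to one variance level and one horizon. The rounds are therefore peeled into dyadic variance groups, and in the adaptive case each group receives an instance for every dyadic guess of its size. An auxiliary algorithm, analyzed with Azuma's inequality and the regret bound for OFUL \citep{abbasi2011}, turns the expected bound into one that holds with inverse logarithmic probability. Independent copies amplify this probability, and a union bound combines the pieces. This suggests the following question.
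\begin{center}
\emph{Is there a single instance, with a direct analysis, that is hard for every variance sequence?}
\end{center}

\subsection{Our Contributions}
We give such an instance, with a weight vector drawn from a prior that depends only on $d$. Its analysis (Theorem~\ref{thm:main}) uses none of the steps just listed. It also uses no earlier bandit bound, no concentration inequality and no information-theoretic inequality. It rests on two observations.
\begin{itemize}[leftmargin=*]
\item \textbf{Scale the actions by the variance.} With actions of length $\ell_k$, a round contributes regret in proportion to $\ell_k$ and information in proportion to $\ell_k^2/\sigma_k^2$. For $\ell_k\propto\sigma_k^2$, both are proportional to $\sigma_k^2$. Rounds of different variances can then be added up without being grouped.
\item \textbf{Fix the history first.} Once all rewards are fixed, an adaptive variance sequence is a list of numbers. We show, for each history, that the weight vectors with small regret carry a small part of the integrated likelihood. Summing over histories gives a high-probability bound directly.
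\end{itemize}
Theorems~\ref{thm:hg-fixed} and~\ref{thm:hg-adaptive} are recovered, for every $d>1$, as Corollaries~\ref{cor:fixed} and~\ref{cor:adaptive}. The second needs one qualification. Theorem~\ref{thm:hg-adaptive} places no bound on the norms of the actions, and we use this freedom when $d<1+\log K/(3\log\log(dK))$. Proposition~\ref{prop:counter} explains why: with bounded norms, the statement is false for $d\le\log K/(7\log\log K)$ and large $K$.

\medskip
\noindent\textbf{Notation.}
Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, $\cB$ is the closed unit ball of $\RR^d$, and $\vol$ is Lebesgue measure. We write $[K]=\{1,\dots,K\}$. Logarithms are natural unless a base is shown. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithmic factors.

\section{Related Work}
\noindent\textbf{Heteroscedastic Linear Bandits.}
Upper bounds in terms of $\Lambda$ were developed by \citet{zhou2021}, \citet{zhou2022} and \citet{zhao2023}, among others. \citet{jia2024} proved a lower bound of order $\sqrt{d_{\mathrm{elu}}\Lambda}$ for eluder dimension $d_{\mathrm{elu}}$ and a worst-case sequence with budget $\Lambda$. The formulation for arbitrary sequences that we use is due to \citet{he2025}, who also use two-point rewards scaled to the noise level. \citet{kim2026} adapted the peeling argument to generalized linear bandits with a prescribed sequence. They keep all $d$ coordinates in one variance group, which avoids combining instances but still relies on peeling and on knowing the sequence in advance. For a fixed decision set the picture is different, and \citet{zhao2026} obtain simple regret governed by a harmonic mean of the variances.

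\medskip
\noindent\textbf{Lower Bounds for Linear Contextual Bandits.}
The rate $\Omega(d\sqrt K)$ goes back to \citet{dani2008} and \citet{rusmevichientong2010}. The latter work is the closest to ours in method. It bounds the Bayes risk on the unit sphere, with Gaussian noise and a Gaussian prior that does not depend on the horizon. Its Lemma~2.2 shows that the risk controls both the exploration and the estimation error orthogonal to the posterior mean. Step~1 of our proof is a pathwise version of that idea, with the average action in place of the posterior mean. Step~2 compares a likelihood with its average over a centered perturbation, a device known from the analysis of Bayesian online prediction \citep{kakade2004}. Bounding a quantile of the loss through a reference distribution and a small-ball probability is the pattern of Fano-type arguments, including the interactive Fano method of \citet{chen2024}. What we add is the $\sigma_k^2$ scaling and a perturbation whose direction and radius are chosen separately for each history.

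\section{Preliminaries}
We use the model of \citet{he2025}, with $d\ge2$ and $K\ge2$. An instance has an unknown weight vector $\bmu\in\RR^d$, and round $k\in[K]$ has three stages.
\begin{enumerate}
\item A variance level $\sigma_k\in[0,1]$ is announced.
\item The environment presents a compact decision set $\cD_k\subseteq\RR^d$, and the learner picks $\xb_k\in\cD_k$.
\item The learner receives $r_k=\la\bmu,\xb_k\ra+\epsilon_k$. The noise $\epsilon_k$ is bounded by an absolute constant and, given everything so far, has mean zero and variance at most $\sigma_k^2$.
\end{enumerate}
The regret and the total variance are
\[
\Reg(K)=\sum_{k=1}^K\Big(\max_{\xb\in\cD_k}\la\bmu,\xb\ra-\la\bmu,\xb_k\ra\Big),
\qquad
\Lambda=\sum_{k=1}^K\sigma_k^2 .
\]
The variance levels are generated in one of two ways.
\begin{itemize}
\item \textbf{Prefixed Sequence.} The levels are deterministic and the learner knows them in advance.
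\item \textbf{Adaptive Sequence.} A \emph{weak adversary} picks $\sigma_k$ using the decision sets, actions and rewards of earlier rounds. It may cooperate and share randomness with the learner, but it is not told $\bmu$. In this case $\Lambda$ is random.
\end{itemize}
The first case is contained in the second, since a fixed sequence can be built into both the adversary and the algorithm. We call an instance \emph{normalized} if $\bmu\in\cB$, $\cD_k\subseteq\cB$ and $|r_k|\le1$ for all $k$.

\section{Variance-Dependent Lower Bound with General Variance Sequence}
This section contains the whole of the main argument.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\delta\in(0,1)$. For every algorithm and every weak adversary, there is a normalized instance on which, with probability at least $1-\delta$,
\[
\Reg(K)\ge\frac{\delta^{2/(d-1)}}{288}\,\min\big\{\Lambda,\ d\sqrt\Lambda\big\}.
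\]
\end{theorem}

\begin{remark}
The minimum equals $d\sqrt\Lambda$ when $\Lambda\ge d^2$, and $\Lambda$ is the total variance realized in the run. The factor $\delta^{2/(d-1)}$ is at least $1/4$ for every failure probability $\delta\ge2^{-(d-1)}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
For $\bmu\in2\cB$, define the instance $\cM_{\bmu}$ as follows. The decision set is $\cD_k=(\sigma_k^2/4)\,\cB$. If the learner plays $\xb_k=\sigma_k^2\ab_k/4$ with $\ab_k\in\cB$, the reward is
\[
r_k=\sigma_ky_k,\qquad\text{where }y_k=\pm1\text{ with probability }\frac{4\pm\sigma_k\la\bmu,\ab_k\ra}{8}.
\]
When $\sigma_k=0$ we set $\ab_k=\mathbf 0$. The reward has mean $\la\bmu,\xb_k\ra$ and variance at most $r_k^2=\sigma_k^2$. We will draw $\bmu$ uniformly from the shell $\cS=\{\bmu:1/2\le\|\bmu\|\le1\}$, where $\cM_{\bmu}$ is normalized.

Fix the internal randomness of the learner and the adversary. Then $\sigma_k$ and $\ab_k$ are functions of $y_1,\dots,y_{k-1}$, and these functions do not depend on $\bmu$. So for each $\bmu\in2\cB$, the history $\yb\in\{\pm1\}^K$ has probability mass function
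\[
p_{\bmu}(\yb)=\prod_{k=1}^K\frac{4+y_k\sigma_k\la\bmu,\ab_k\ra}{8}.
\]
The history determines $\Lambda$, the target $m=\min\{\Lambda,d\sqrt\Lambda\}$, and the regret under each weight vector,
\[
R_{\yb}(\bmu)=\frac14\sum_{k=1}^K\sigma_k^2\big(\|\bmu\|-\la\bmu,\ab_k\ra\big).
\]
Put $\gamma=\delta^{2/(d-1)}/288$, and let $\cG_{\yb}=\{\bmu\in\cS:R_{\yb}(\bmu)<\gamma m\}$ be the set of weight vectors for which this history violates the theorem.

\begin{lemma}\label{lem:key}
For every history $\yb$,
\[
\int_{\cG_{\yb}}p_{\bmu}(\yb)\ud\bmu\le e^{2\gamma d}\,(8\gamma)^{(d-1)/2}\int_{2\cB}p_{\bnu}(\yb)\ud\bnu .
\]
\end{lemma}

\begin{proof}
If $\Lambda=0$ then $\cG_{\yb}$ is empty, so assume $\Lambda>0$. Set $\rho=\sqrt{m/\Lambda}$. By the definition of $m$, we have $\rho\le1$ and $\rho^2m\le d^2$. Write $\sum_k\sigma_k^2\ab_k=t\vb$ with $\|\vb\|=1$ and $0\le t\le\Lambda$, so that
\[
4R_{\yb}(\bmu)=\Lambda\|\bmu\|-t\la\bmu,\vb\ra .
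\]
Let $\xb^\perp$ denote the projection of $\xb$ onto the hyperplane $H$ orthogonal to $\vb$.

\smallskip
\noindent\emph{Step 1: small regret aligns the weight vector and the actions with $\vb$.}
Every $\xb\in\cB$ satisfies $\|\xb^\perp\|^2=\|\xb\|^2-\la\xb,\vb\ra^2\le2(\|\xb\|-|\la\xb,\vb\ra|)$. Let $\bmu\in\cG_{\yb}$. Applying this inequality to $\bmu$ and to each $\ab_k$, and using $t\le\Lambda$ and $\|\bmu\|\ge1/2$, we get
\begin{gather}
\|\bmu^\perp\|^2\le8R_{\yb}(\bmu)/\Lambda\le8\gamma\rho^2,\label{eq:thin}\\
\sum_k\sigma_k^2\|\ab_k^\perp\|^2\le2(\Lambda-t)\le4(\Lambda-t)\|\bmu\|\le16R_{\yb}(\bmu)\le16\gamma m.\label{eq:explore}
\end{gather}

\noindent\emph{Step 2: a random shift along $H$ loses little likelihood.}
Let $\ub$ be uniform on the $(d-1)$-dimensional ball $H\cap\rho\cB$. Then $\EE\ub=\mathbf 0$ and $\EE\la\ub,\ab\ra^2=\rho^2\|\ab^\perp\|^2/(d+1)$ for every $\ab$. For $\bmu\in\cG_{\yb}$,
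\[
\frac{p_{\bmu+\ub}(\yb)}{p_{\bmu}(\yb)}=\prod_k(1+z_k),
\qquad
z_k=\frac{y_k\sigma_k\la\ub,\ab_k\ra}{4+y_k\sigma_k\la\bmu,\ab_k\ra}.
\]
Only $\ub$ is random here, and each denominator is at least $3$. Hence $\EE z_k=0$, $|z_k|\le1/3$, and \eqref{eq:explore} gives $\sum_k\EE z_k^2\le16\gamma m\rho^2/(9(d+1))\le2\gamma d$. By Jensen's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/3$,
\begin{equation}\label{eq:jensen}
\EE_{\ub}\,p_{\bmu+\ub}(\yb)\ge p_{\bmu}(\yb)\exp\Big(\sum_k\EE\log(1+z_k)\Big)\ge e^{-2\gamma d}\,p_{\bmu}(\yb).
\end{equation}

\noindent\emph{Step 3: compare volumes.}
Integrate \eqref{eq:jensen} over $\cG_{\yb}$ and substitute $\bnu=\bmu+\ub\in2\cB$:
\[
\int_{\cG_{\yb}}p_{\bmu}(\yb)\ud\bmu\le e^{2\gamma d}\int_{2\cB}p_{\bnu}(\yb)\,\PP_{\ub}(\bnu-\ub\in\cG_{\yb})\ud\bnu .
\]
By \eqref{eq:thin}, the event $\bnu-\ub\in\cG_{\yb}$ places $\ub$ in the ball of radius $\sqrt{8\gamma}\,\rho$ around $\bnu^\perp$ in $H$. Since $\ub$ is uniform on a ball of radius $\rho$ in $H$, this event has probability at most $(8\gamma)^{(d-1)/2}$.
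\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bmu$ be uniform on $\cS$. Sum Lemma~\ref{lem:key} over $\yb$, and use $\sum_{\yb}p_{\bnu}(\yb)=1$ and $\vol(2\cB)/\vol(\cS)=2^d/(1-2^{-d})\le\frac43\,2^d$. This gives
\begin{align*}
\PP\big(\Reg(K)<\gamma m\big)
&=\frac1{\vol(\cS)}\sum_{\yb}\int_{\cG_{\yb}}p_{\bmu}(\yb)\ud\bmu\\
&\le\frac43\,(2e^{2\gamma})^d\,(8\gamma)^{(d-1)/2}
\le(288\gamma)^{(d-1)/2}=\delta,
\end{align*}
where the last inequality uses $2e^{2\gamma}\le2.1$ and $\frac43(2.1)^d\le6^{d-1}$ for $d\ge2$. The bound holds for each value of the internal randomness, so it holds after averaging over that randomness too. As it is an average over $\bmu\in\cS$, some fixed $\bmu\in\cS$ has failure probability at most $\delta$.
\end{proof}

\begin{remark}
Finite decision sets work as well. Replace $\cB$ in the definition of $\cD_k$ by a finite $(\gamma/\sqrt K)$-net of $\cB$. A learner on the net is also a learner on the ball, and its two regrets differ by at most $\gamma\Lambda/(4\sqrt K)\le\gamma m/4$.
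\end{remark}

\section{Lower Bounds with Prefixed and Adaptive Variance Sequences}
We now deduce Theorems~\ref{thm:hg-fixed} and~\ref{thm:hg-adaptive}.

\subsection{Main Results}
\begin{corollary}[Prefixed Sequence]\label{cor:fixed}
For every $d\ge2$, every prefixed sequence with $\Lambda\ge d^2$ and every algorithm, there is a normalized instance with
\[
\EE[\Reg(K)]\ge d\sqrt\Lambda/2304 .
\]
\end{corollary}

\begin{corollary}[Weak Adversary]\label{cor:adaptive}
For every $d\ge2$, every weak adversary and every algorithm, there is an instance on which the following holds with probability at least $1-1/K$: if $\Lambda\ge d^2$, then
\[
\Reg(K)\ge\frac{d\sqrt\Lambda}{288\log^6(dK)}.
\]
The instance is normalized whenever
\begin{equation}\label{eq:range}
d\ge1+\frac{\log K}{3\log\log(dK)}.
\end{equation}
If $d\ge1+\log_2K$, a normalized instance gives the stronger bound $d\sqrt\Lambda/1152$.
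\end{corollary}

\begin{remark}
The adaptive construction of \citet{he2025} splits the coordinates into at least $(\lceil\log_2K\rceil+1)^2$ blocks, so it is defined only when $d$ is at least this large. In all those dimensions, Corollary~\ref{cor:adaptive} has a normalized instance and no logarithmic loss.
\end{remark}

Outside the range \eqref{eq:range}, our instance is degenerate: its actions are so long that the first round already costs enough. Long actions are necessary in low dimension, because otherwise the learner can guess $\bmu$ well enough with probability above $1/K$. The next result, proved in Appendix~\ref{app:counter}, makes this precise. No lower bound in this paper depends on it.

\begin{proposition}[Low Dimension]\label{prop:counter}
Let $K\ge\max\{n,2^{d+1}\}$, and let $\sigma_k=1$ for $k\le n$ and $\sigma_k=0$ for $k>n$. There is an algorithm such that, on every instance with $\|\bmu\|\le1$ and actions of norm at most $A$, with probability at least $2/K$,
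\[
\Reg(K)\le4A(n+d)(2/K)^{1/d}.
\]
\end{proposition}

\begin{remark}
Take $n=Cd^2$ for any fixed integer $C\ge1$, so that $\Lambda=Cd^2$. The bound above is then at most $16CAK^{-1/d}\,d\sqrt\Lambda$. Hence the conclusion of Theorem~\ref{thm:hg-adaptive} forces $A=\Omega\big(K^{1/d}/(C\log^6(dK))\big)$. For fixed $d$, this grows polynomially in $K$. It also tends to infinity with $K$ throughout the range $d\le\log K/(7\log\log K)$. So the threshold \eqref{eq:range} for normalized instances is optimal up to a constant factor.
\end{remark}

\subsection{Proof of Corollaries \ref{cor:fixed} and \ref{cor:adaptive}}
\begin{proof}[Proof of Corollary \ref{cor:fixed}]
By Theorem~\ref{thm:main} with $\delta=1/2$, the regret is at least $d\sqrt\Lambda/1152$ with probability at least $1/2$. It is always nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adaptive}]
Apply Theorem~\ref{thm:main} with $\delta=1/K$. The factor $K^{-2/(d-1)}$ is at least $\log^{-6}(dK)$ under \eqref{eq:range}, and at least $1/4$ when $d\ge1+\log_2K$.

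If \eqref{eq:range} fails, let every $\cD_k$ be the centered circle of radius $dK^3$ in the first two coordinates. Let $\bmu$ be uniform on the unit circle in that plane, and let $\epsilon_k=\pm\sigma_k$ with equal probability. The first action is independent of $\bmu$, so with probability $1-1/K$ the angle between them is at least $\pi/K$. The first round then has regret at least $dK^3(1-\cos(\pi/K))\ge2dK\ge d\sqrt\Lambda$. By averaging, the same guarantee holds for some fixed $\bmu$.
\end{proof}

\section{Conclusion and Future Work}
A ball of radius proportional to $\sigma_k^2$ is hard for every variance sequence, prefixed or adaptive, and this can be checked one history at a time. The resulting proof of the lower bounds of \citet{he2025} needs only Jensen's inequality and a comparison of volumes. We have not optimized the constants. We have also not determined the best dependence on $\delta$ for normalized instances: at $\Lambda=\Theta(d^2)$, Theorem~\ref{thm:main} and Proposition~\ref{prop:counter} leave a gap between the exponents $2/(d-1)$ and $1/d$.

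\appendix
\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
The algorithm guesses $\bmu$ and then plays optimistically, in the manner of \citet{dani2008} and \citet{abbasi2011}. Its noiseless rounds are counted by the span argument that \citet{he2025} use for their strong adversary.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $\eta=2(2/K)^{1/d}$, which is at most $1$. The learner draws $\hat\bmu$ uniformly from $2\cB$. In round $k$ it forms the set
\[
\cC_k=\big\{\bnu:\|\bnu-\hat\bmu\|\le\eta,\ \la\bnu,\xb_j\ra=r_j\text{ for all }n<j<k\big\},
\]
picks $(\bnu_k,\xb_k)$ maximizing $\la\bnu,\xb\ra$ over $\cC_k\times\cD_k$, and plays $\xb_k$. If $\cC_k$ is empty, it plays any action.

Since $\bmu+\eta\cB\subseteq2\cB$, the event $\|\hat\bmu-\bmu\|\le\eta$ has probability $(\eta/2)^d=2/K$. On this event $\bmu\in\cC_k$ for every $k$, because the rounds after $n$ are noiseless. The regret in round $k$ is then at most $\la\bnu_k-\bmu,\xb_k\ra\le2\eta A$. This inner product vanishes if $\xb_k$ lies in the span of $\{\xb_j:n<j<k\}$, which is the case in all but at most $d$ of the rounds $k>n$. The total regret is therefore at most $2\eta A(n+d)$, as claimed.
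\end{proof}

\end{document}
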